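# Assessing Relative Volatility/Intermittency in the Rough and Multifractal Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barndorff-Nielsen, Pakkanen and Schmiegel proved a stable functional central limit theorem for realised relative power variations of a Brownian semistationary process whose volatility is Hölder continuous of order greater than $\frac12$. We show that the volatility may be multiplied by a log-normal factor of arbitrary roughness. For every Hurst index $H>0$ and every leverage correlation, the theorem holds with the same rate and limit, without bias correction. This is so even though the central limit theorem for ordinary power variations, from which it was derived, can fail when $H<\frac14$. We also cover $H=0$, where the energy dissipation is a Gaussian multiplicative chaos. The rate is then slower, and the limit is a bridge driven by a second chaos. One studentised statistic gives confidence intervals in all of these regimes.

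## 1 Introduction

Volatility, known in turbulence as intermittency, is often far less regular than Brownian motion. Financial log-volatility resembles a fractional process with Hurst index near $0.1$ (Gatheral et al., 2018). In the log-normal theory of turbulence (Kolmogorov, 1962), the energy dissipation is modelled as a singular random measure.

Barndorff-Nielsen, Pakkanen and Schmiegel (2014), henceforth BPS, proposed to measure the share of the total volatility that falls in a subinterval by a ratio of realised power variations. Their main result, Theorem 4.6, is a stable functional central limit theorem for this ratio when the data come from a Brownian semistationary ($\mathcal{BSS}$) process. It requires a volatility with Hölder exponent above $\frac12$, and so excludes both situations just described.

The restriction is inherited from the theory of ordinary power variations (Barndorff-Nielsen et al., 2011; Corcuera et al., 2013) and persists in later work on feasible inference (Murray et al., 2020). For related moving averages, martingale methods reach volatilities of semimartingale type (Chong, 2020) and, for the stochastic heat equation, regularity $\frac14$ (Chong, 2019). Below $\frac14$, ordinary power variations can have a bias that exceeds their fluctuations; see Proposition 3.5.

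In this paper we show that relative power variations pass this barrier when the rough part of the volatility is log-normal. The entire bias, leverage effects included, is then a deterministic *factor*, which cancels in the ratio. Since the factor never has to be expanded in powers of the lag, the argument works for all $H>0$ and also in the multifractal case $H=0$.

Section 2 describes the model. Section 3 contains the limit theorems and their use in inference, and Section 4 concludes. The appendices give estimates for the volatility measures (Appendix A), the proof of the basic limit theorem (Appendix B), and the proofs of two complementary results (Appendix C).

## 2 Brownian semistationary processes with log-normal volatility/intermittency

### 2.1 Probabilistic setup

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\mathbb R},\mathrm P)$ that satisfies the usual conditions and carries a Brownian motion $W$. Martingales indexed by $\mathbb R$ are understood through their increments. We write $\|\cdot\|_r$ for the norm of $L^r(\mathrm P)$ and $m_q$ for the $q$-th absolute moment of $N(0,1)$.

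The rough part of the log-volatility is a moving average of $W$ with kernel $h$.

**Assumption 2.1.** We have $h\in C^1(0,\infty)$ and $h,h'\in L^2(1,\infty)$. As $x\downarrow0$,
$$x^{1/2}h(x)\to\kappa\in[0,2^{-1/2}),\qquad h'(x)=O(x^{-3/2}).$$

For $s<t$ and $q>0$, put
$$v(x)=\int_x^\infty h(y)^2dy,\qquad Z(s,t)=\int_{-\infty}^sh(t-u)\,dW_u,\qquad \mathcal E_q(s,t)=e^{qZ(s,t)-q^2v(t-s)/2}.$$
If $q^2\kappa^2<2$, the measures $\mathcal E_q(t-\ell,t)\,dt$ converge as $\ell\downarrow0$ to a non-atomic random measure $M_q$ that charges every interval. This is the multiplicative chaos of Kahane (1985), and Lemma A.1 gives a direct construction. If $h\in L^2(0,\infty)$, then simply $M_q(dt)=\mathcal E_q(t,t)\,dt$.

**Assumption 2.2.** The driving noise $N$ is a continuous $\{\mathcal F_t\}$-martingale of one of two types.

(a) $h\in L^2(0,\infty)$ and $dN_t=\mathcal E_2(t,t)^{1/2}dB_t$, where $B$ is an $\{\mathcal F_t\}$-Brownian motion having an arbitrary constant correlation with $W$.

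(b) $h\notin L^2(0,\infty)$ and, conditionally on $W$, the process $N$ is centred Gaussian with independent increments and variance measure $M_2$.

In both cases $d\langle N\rangle=dM_2$. The observed process is
$$Y_t=X_t+A_t,\qquad X_t=\int_{-\infty}^tg(t-s)\,\eta_s\,dN_s .$$
In case (a), $X$ is a $\mathcal{BSS}$ process (Barndorff-Nielsen and Schmiegel, 2009) with volatility
$$\sigma_t=\eta_t\,e^{Z(t,t)-v(0)}.$$

**Assumption 2.3.** For some $\nu\in(\frac12,1)$ and $\gamma>\frac12$:

(i) $g\in C^1(0,\infty)\cap L^2(0,\infty)$ and $g'\in L^2(1,\infty)$. The function $|g'|$ is regularly varying at zero with index $\nu-2$ and is non-increasing near infinity.

(ii) $\eta$ is adapted and càglàd. On $[0,T]$ its paths are $\gamma$-Hölder continuous and not identically zero.

(iii) The integrals $\int_{-\infty}^tg(t-s)^2\eta_s^2M_2(ds)$, for each $t\ge0$, and $\int_{-\infty}^{-1}g'(-s)^2\eta_s^2M_2(ds)$ are a.s. finite.

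The factor $\eta$ may depend on $W$ and $N$ in any adapted way.

Set $g=0$ on $(-\infty,0]$ and $R(\delta)=\int(g(x)-g(x-\delta))^2dx$. The realised power variation is
$$[Y_\delta]^{(p)}_t=\sum_{i=1}^{\lfloor t/\delta\rfloor}|Y_{i\delta}-Y_{(i-1)\delta}|^p.$$
The skewness term $A$ will be required to satisfy
$$\frac{\delta^{1-p/2}}{R(\delta)^{p/2}}[A_\delta]^{(p)}_T\xrightarrow[\delta\to0]{\mathrm P}0. \tag{2.1}$$
This holds, for instance, when $A$ has Lipschitz paths.

**Example 2.4.** The kernel $h(x)=cx^{H-1/2}e^{-\lambda x}$, with $H,\lambda>0$, falls under (a) and has $\kappa=0$. It gives a rough volatility model studied by Bennedsen et al. (2022). Case (a) also admits kernels equal to $x^{-1/2}|\log x|^{-b}$ near zero, $b>\frac12$, as in Bayer et al. (2020).

**Example 2.5.** The kernel $h(x)=\kappa x^{-1/2}e^{-\lambda x}$, with $\kappa>0$, falls under (b). Then $M_2$ is a causal log-normal cascade (Schmitt, 2003) and $N$ is a multifractal random walk (Bacry and Muzy, 2003). Processes similar to $X$ have been proposed for turbulence by Chevillard et al. (2020).

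### 2.2 Relative volatility/intermittency and energy dissipation

For $0\le t\le T$, define
$$\mu_q(t)=\int_0^t|\eta_s|^qM_q(ds),\qquad \widetilde\mu_p(t)=\frac{\mu_p(t)}{\mu_p(T)},\qquad \widetilde{[Y_\delta]}^{(p)}_{t,T}=\frac{[Y_\delta]^{(p)}_t}{[Y_\delta]^{(p)}_T}.$$
In case (a),
$$\sigma^{q+}_t:=\int_0^t|\sigma_s|^qds=e^{q(q-2)v(0)/2}\mu_q(t). \tag{2.2}$$
Hence $\widetilde\mu_p(t)$ is exactly the relative volatility $\widetilde\sigma^{p+}_{t,T}=\sigma^{p+}_t/\sigma^{p+}_T$ of BPS.

In case (b) there is no spot volatility, but $\widetilde\mu_p$ remains meaningful. In particular, $\widetilde\mu_2(t)$ is the fraction of the energy dissipated by time $t$.

## 3 Central limit theorem for realised relative power variations

### 3.1 Stable functional central limit theorem

We write $\xrightarrow{\mathrm{st}}$ for stable convergence in law as $\delta\to0$, and $W'$ for a standard Brownian motion independent of $\mathcal F$. Let
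$$\lambda_p(\nu)=\sum_{l\in\mathbb Z}\mathrm{Cov}(|\Gamma_0|^p,|\Gamma_l|^p),$$
where $\Gamma$ is standard fractional Gaussian noise with Hurst parameter $\nu-\frac12$. This is the constant used by BPS.

We work in the parameter range
$$p\ge1,\qquad 2p^2\kappa^2<1,\qquad (p-1)\kappa^2<\nu-\tfrac12. \tag{3.1}$$
The last two inequalities are automatic in case (a). The rate of convergence will be
$$\alpha_\delta=\delta^{1/2}e^{p^2v(\delta)/2}=\delta^{(1-p^2\kappa^2)/2+o(1)}.$$

The first result says that the bias can be absorbed in a deterministic scaling factor. It is proved in Appendix B.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3, (2.1) and (3.1) hold. There are deterministic numbers $\tau_\delta>0$ such that*
$$\alpha_\delta^{-1}\Big(\tau_\delta[Y_\delta]^{(p)}_t-\mu_p(t)\Big)\xrightarrow{\mathrm{st}}\sqrt{\Lambda_p(\nu,\kappa)}\;W'_{\mu_{2p}(t)}\quad\text{in }D([0,T]). \tag{3.2}$$
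*Moreover, for $q\in\{p,2p\}$ and $t\in[0,T]$,*
$$\frac{\delta^{1-q/2}}{|g(\delta)|^q\,e^{q(q-2)v(\delta)/2}}\,[Y_\delta]^{(q)}_t\xrightarrow{\mathrm P}c_q(\nu,\kappa)\,\mu_q(t). \tag{3.3}$$
*The functions $\Lambda_p,c_p,c_{2p}$ are positive and continuous in $(\nu,\kappa)$ on the range (3.1), and $\Lambda_p(\nu,0)=\lambda_p(\nu)/m_p^2$.*

The factor $\tau_\delta$ depends on $g$, $h$ and the leverage correlation. It does not appear in our main result.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*
$$\alpha_\delta^{-1}\Big(\widetilde{[Y_\delta]}^{(p)}_{t,T}-\widetilde\mu_p(t)\Big)\xrightarrow{\mathrm{st}}\frac{\sqrt{\Lambda_p(\nu,\kappa)}}{\mu_p(T)}\Big(W'_{\mu_{2p}(t)}-\widetilde\mu_p(t)\,W'_{\mu_{2p}(T)}\Big) \tag{3.4}$$
*in $D([0,T])$. In particular, in case (a), for every $p\ge1$,*
$$\delta^{-1/2}\Big(\widetilde{[Y_\delta]}^{(p)}_{t,T}-\widetilde\sigma^{p+}_{t,T}\Big)\xrightarrow{\mathrm{st}}\frac{\sqrt{\lambda_p(\nu)}}{m_p\sigma_T^{p+}}\Big(\int_0^t|\sigma_s|^pdW'_s-\widetilde\sigma^{p+}_{t,T}\int_0^T|\sigma_s|^pdW'_s\Big). \tag{3.5}$$

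*Proof.* We argue as in Lemma 4.7 of BPS. If $S^\delta_t$ denotes the left side of (3.2), then the left side of (3.4) equals
$$\frac{S^\delta_t-\widetilde\mu_p(t)S^\delta_T}{\mu_p(T)+\alpha_\delta S^\delta_T}.$$
Since $\alpha_\delta\to0$ and $\mu_p(T)>0$, (3.4) follows from (3.2) by continuous mapping. In case (a), $\alpha_\delta\sim\delta^{1/2}e^{p^2v(0)/2}$, and (2.2) gives
$$e^{p^2v(0)}\frac{\mu_{2p}(t)}{\mu_p(T)^2}=\frac{\sigma^{2p+}_t}{(\sigma^{p+}_T)^2}.$$
This yields (3.5). ∎

**Remark 3.3.** For $h=0$, (3.5) is the conclusion of Theorem 4.6 of BPS, obtained here without conditions on $R''$. Condition (2.1) agrees with their condition (4.3) for $p=1$ and is stronger for $p>1$.

Some strengthening is needed even when $h=0$. Take $p=2$, a gamma kernel $g$ with $\nu=0.6$, and a deterministic, positive, non-constant $\eta$. Let $A$ be the moving average of $B$ with a gamma kernel of parameter $0.9$. Their condition then holds. However, the cross term in $\delta R(\delta)^{-1}[Y_\delta]^{(2)}_t$ is asymptotic to a positive multiple of $\delta^{0.3}\int_0^t\eta_s\,ds$, which does not cancel in the ratio.

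**Remark 3.4.** Slower rates of this kind, with a conditional variance given by the cascade of doubled order, go back to Ossiander and Waymire (2000) for discrete cascades. Ludeña (2008) proved a central limit theorem for even power variations of multifractal fractional random walks with Hurst parameter in $(\frac12,\frac34)$, centred at their conditional mean. Ludeña and Soulier (2014) treated ratios across two frequencies, which estimate a scaling exponent. In (3.4) the centring is the limiting random measure itself, the convergence is functional and stable, and the Hurst parameter $\nu-\frac12$ is below $\frac12$, as turbulence requires.

### 3.2 The roles of self-scaling and of the intermittency parameter

In the next two propositions, which are proved in Appendix C, Assumptions 2.1–2.3 hold with $\eta=1$, $A=0$ and $g$ supported in $[0,1]$. The first shows that (3.5) cannot be deduced from the usual central limit theorem for power variations.

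**Proposition 3.5.** *In case (a), let $B$ and $W$ be independent, and let $p\ge1$, $p\ne2$. Suppose that $\delta^{-1/2}\int_0^\delta h^2\to\infty$, as in Example 2.4 with $H<\frac14$. Then*
$$\delta^{-1/2}\Big|\frac{\delta}{R(\delta)^{p/2}}[Y_\delta]^{(p)}_T-m_p\sigma^{p+}_T\Big|\xrightarrow{\mathrm P}\infty .$$

The second shows that the threshold $2p^2\kappa^2=1$ in (3.1) cannot be raised.

**Proposition 3.6.** *Let $p\ge2$, $1<2p^2\kappa^2<2$ and $(p-1)\kappa^2<\nu-\frac12$. Then, for each $t$, the left side of (3.4) tends to zero in probability.*

In turbulence, $4\kappa^2$ is the intermittency exponent of the dissipation. For $p=2$ and Kolmogorov's value $\nu=\frac56$, (3.1) reduces to $4\kappa^2<\frac12$. This includes the usual experimental values of about $0.2$ (Frisch, 1995, Chapter 8).

### 3.3 Inference on relative volatility/intermittency

The user need not know which regime generated the data. Following the change-of-frequency method (Corcuera et al., 2013; Ossiander and Waymire, 2000), set
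$$\hat\ell_q=\log_2\frac{[Y_{2\delta}]^{(q)}_T}{[Y_\delta]^{(q)}_T},\qquad \hat\kappa^2=\frac{(1+2\hat\ell_p-\hat\ell_{2p})_+}{p^2},\qquad \hat\nu=\frac12+\frac{1+\hat\ell_p}{p}+\frac{p-2}{2}\hat\kappa^2 .$$
Let $\Theta_p=\Lambda_pc_p^2/c_{2p}$, extended by $1$ outside its domain. Abbreviating $\widetilde{[Y_\delta]}^{(p)}_{t,T}$ to $y$, define
$$\widehat V_{t,T}=\frac{\Theta_p(\hat\nu,\hat\kappa)}{([Y_\delta]^{(p)}_T)^2}\Big((1-y)^2[Y_\delta]^{(2p)}_t+y^2\big([Y_\delta]^{(2p)}_T-[Y_\delta]^{(2p)}_t\big)\Big).$$

**Proposition 3.7.** *Under the assumptions of Theorem 3.1, $(\hat\nu,\hat\kappa)\to(\nu,\kappa)$ in probability. If $0<\widetilde\mu_p(t)<1$ a.s., then*
$$\widehat V_{t,T}^{-1/2}\Big(\widetilde{[Y_\delta]}^{(p)}_{t,T}-\widetilde\mu_p(t)\Big)\xrightarrow{\mathrm d}N(0,1).$$

*Proof.* We have $g(2\delta)/g(\delta)\to2^{\nu-1}$ and $v(\delta)-v(2\delta)\to\kappa^2\log2$. Thus (3.3) gives
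$$\hat\ell_q\xrightarrow{\mathrm P}q(\nu-\tfrac12)-1-\tfrac12q(q-2)\kappa^2,\qquad q\in\{p,2p\},$$
which proves consistency. By (3.3) and the continuity of $\Theta_p$, the variable $\alpha_\delta^{-2}\widehat V_{t,T}$ converges in probability to the conditional variance of the limit in (3.4). This variance is positive, so stable convergence gives the claim. ∎

An integral formula for $\Theta_2$ is given in Remark B.7.

## 4 Conclusion

Self-scaling was introduced to remove an unknown factor caused by the kernel $g$. We have shown that it also removes the whole bias caused by rough log-normal volatility. Inference on relative volatility therefore extends to every positive Hurst index and, at a slower rate, to multifractal energy dissipation.

The proof uses the multiplicative form of the rough factor, and we make no claim for general rough volatilities. The cases $p<1$ and $\nu\ge1$, the limit laws outside (3.1), and the necessity of the last condition in (3.1) are not treated here.

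## Appendix A. The volatility measures and the driving noise

Constants $C$ may change from line to line. They do not depend on $\delta$, which is taken small, or on running indices, except as indicated by subscripts or when those indices have been fixed.

For any $\bar\kappa>\kappa$, Assumption 2.1 gives
$$\int_x^yh^2\le\bar\kappa^2\log(y/x)+C,\qquad 0<x\le y. \tag{A.1}$$
Call a pair $(q,r)$ with $r>1$ *admissible* if
$$\theta:=1-\frac1{r\wedge2}-\frac{q^2\bar\kappa^2(r-1)}2>0.$$
This means $q^2\bar\kappa^2r<2$ when $r\le2$, and $q^2\bar\kappa^2(r-1)<1$ when $r\ge2$. Decreasing $q$ or $r$ preserves admissibility.

For martingale differences $x_j$, Burkholder's inequality gives
$$\Big\|\sum_jx_j\Big\|_r\le C\Big(\sum_j\|x_j\|_r^{r\wedge2}\Big)^{1/(r\wedge2)}. \tag{A.2}$$
By splitting into residue classes, this extends to adapted sequences that are centred given the past at a fixed lag.

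For $-\infty\le s<t$, with the convention $\mathcal E_q(-\infty,t)=1$, put
$$M_q^{s,\ell}(dt)=\frac{\mathcal E_q(s\vee(t-\ell),t)}{\mathcal E_q(s,t)}\,dt .$$

**Lemma A.1.** *Let $(q,r)$ be admissible. As $\ell\downarrow0$, $M_q^{s,\ell}$ converges to a random measure $M_q^s$ whose mean is Lebesgue measure. If $J\subset(s,\infty)$ is a bounded interval, $\sup J-s\le b\le\infty$ and $\ell\le|J|$, then*
$$\|M^s_q(J)\|_r+\Big(\frac{|J|}{\ell}\Big)^{\theta}\|M_q^s(J)-M_q^{s,\ell}(J)\|_r\le C|J|\exp\Big(\frac{q^2(r-1)}2\int_{|J|}^bh^2\Big). \tag{A.3}$$
*The constant depends on $h$ only through (A.1). The measure $M_q=M_q^{-\infty}$ is non-atomic, charges every interval, and satisfies*
$$M_q(dt)=\mathcal E_q(s,t)M_q^s(dt)\quad\text{on }(s,\infty). \tag{A.4}$$

*Proof.* The density of $M_q^{s,\ell}$ on $J$ has mean one and $L^r$-norm at most $\exp(\frac12q^2(r-1)\int_\ell^bh^2)$. This bounds $\|M_q^{s,|J|}(J)\|_r$ as required.

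Let $\ell/2\le\ell'\le\ell$. Cut $J$ into $\lceil|J|/\ell\rceil$ equal pieces $(t_{j-1},t_j]$, whose lengths lie in $[\ell/2,\ell]$. Let $x_j$ be the mass of the $j$-th piece under $M_q^{s,\ell'}-M_q^{s,\ell}$. It is $\mathcal F_{t_j}$-measurable. Since $\mathcal E_q(\cdot,t)$ is a martingale, $x_j$ is centred given $\mathcal F_{t_{j-1}-\ell}$, and hence at lag three. By (A.2),
$$\|M_q^{s,\ell'}(J)-M_q^{s,\ell}(J)\|_r\le C\Big(\frac{|J|}\ell\Big)^{1/(r\wedge2)}\ell\,\exp\Big(\frac{q^2(r-1)}2\int_{\ell/2}^bh^2\Big).$$
By (A.1), this is at most $(\ell/|J|)^\theta$ times the right side of (A.3). Summing over dyadic values of $\ell$ proves convergence and (A.3).

By the stochastic Fubini theorem, $Z(s,\cdot)$ is locally absolutely continuous on $(s,\infty)$, with derivative $\int_{-\infty}^sh'(t-u)\,dW_u$. So $\mathcal E_q(s,\cdot)$ is continuous there, and (A.4) follows by passing to the limit.

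Now take $r\le2$. For $|J|\le1$ we have $\mathrm EM_q(J)^r\le C|J|^{1+r\theta}$, which excludes atoms. Finally, cut a fixed interval into $m$ equal pieces $J_j$. By (A.4), the events $\{M_q(J_j)=0\}$ are independent. Hölder's inequality gives
$$\mathrm P\{M_q(J_j)>0\}\ge\big(|J_j|/\|M_q(J_j)\|_r\big)^{r/(r-1)}\ge C^{-1}m^{-q^2\bar\kappa^2r/2}.$$
Since $q^2\bar\kappa^2r/2<1$, the probability that all pieces are null tends to zero. ∎

Let $\{\mathcal G_t\}$ be the completed filtration generated by the increments of $W$ and $N$. For finite $s$, define the *restarted noise* by
$$dN^s_t=\mathcal E_2(s,t)^{-1/2}dN_t,\qquad t>s.$$
Its bracket is $M_2^s$. The pair formed by $N^s$ and the increments of $W$ after $s$ is **independent of $\mathcal G_s$**, and its law depends on $s$ only through a time shift. Together with $\mathcal G_s$, this pair generates the filtration after time $s$.

In case (a) these facts follow from
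$$dN_t^s=\exp\Big(\int_s^th(t-u)\,dW_u-\int_0^{t-s}h^2\Big)dB_t.$$
In case (b), given $W$ and $\mathcal G_s$, the process $N^s$ is Gaussian with variance measure $M_2^s$, and $M_2^s$ involves only increments of $W$ after $s$.

**Lemma A.2.** *Let $L=(W,B)$ in case (a) and $L=(W,N)$ in case (b). Every bounded $\{\mathcal G_t\}$-martingale on $[0,T]$ that is orthogonal to $L$ is constant in time.*

*Proof.* Case (a) is the Brownian representation theorem. In case (b), consider $\Phi=\Phi_0\Phi_1\exp(\mathrm i\int_0^Tb\,dN)$. Here $\Phi_0$ is bounded and $\mathcal G_0$-measurable, $\Phi_1$ is a bounded functional of $W$ up to time $T$, and $b$ is a deterministic step function. Such variables are total in $L^2(\mathcal G_T)$, and
$$\mathrm E[\Phi\mid\mathcal G_t]=\Phi_0\,e^{\mathrm i\int_0^tb\,dN+\frac12\int_0^tb^2dM_2}\;\mathrm E\Big[\Phi_1e^{-\frac12\int_0^Tb^2dM_2}\Bigm|\mathcal G_t\Big].$$
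The last factor is a martingale of the filtration of $W$. By Itô's formula, the product is its initial value plus stochastic integrals with respect to $W$ and $N$. This proves the claim. The continuity of these martingales also shows that $\{\mathcal G_t\}$ is right-continuous. ∎

## Appendix B. Proof of Theorem 3.1

The idea is that the remote past of $W$ multiplies the noise near a given time by an almost constant factor. By homogeneity, this factor acts in the same way on the $p$-th power of an increment and on $M_p$. A suitable difference of the two therefore has short memory.

We then use the martingale approximation method of Gordin (1969), with the mixingale estimates of McLeish (1975). Kernel truncation followed by martingale arguments was used for power variations by Chong (2020). The treatment of the weight $\eta$ follows the idea of Corcuera et al. (2014).

### B.1 Reductions and notation

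By (3.1) and the inequality $4(p-1)\le p^2$, we can fix $\bar\kappa>\kappa$, $r\in(1,2)$ and $\varepsilon>0$ such that $(2,pr)$, $(p,2r)$ and $(2p,r)$ are admissible and
$$\beta_0:=\nu-\tfrac12-\varepsilon-\bar\kappa^2(pr-1)>0,\qquad \beta:=\tfrac32-\nu-\varepsilon\in(\tfrac12,1).$$
Admissibility of $(2p,r)$ is not used before Section B.4. We may assume $\gamma<\beta$.

Suppose first that $g$ is supported in $[0,1]$, and put
$$f_\delta(x)=\frac{g(\delta x)-g(\delta x-\delta)}{g(\delta)},\qquad f(x)=x_+^{\nu-1}-(x-1)_+^{\nu-1}.$$
Karamata's theorem gives $xg'(x)/g(x)\to\nu-1$ as $x\downarrow0$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) then yield
$$|f_\delta(x)|\le C\begin{cases}x^{\nu-1-\varepsilon},&0<x\le1,\\ (x-1)^{\nu-1-\varepsilon},&1<x\le2,\\ x^{\nu-2+\varepsilon},&x>2.\end{cases} \tag{B.1}$$
Hence $f_\delta\to f$ in $L^2(dx)$, and $R(\delta)\sim\delta g(\delta)^2\int f^2$.

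For general $g$, use a smooth cut-off to write $g=g_1+g_2$, with $g_1$ supported in $[0,1]$ and $g_2=0$ on $(0,\frac12]$. The part $g_2$ changes $R(\delta)^{1/2}$ by $O(\delta)$, so the asymptotics of $R$ are unchanged. By Assumption 2.3,
$$\int_{-\infty}^T\sup_{0\le t\le T}g_2'(t-s)^2\,\eta_s^2\,M_2(ds)<\infty\quad\text{a.s.}$$
Stopping this integral and applying the Burkholder–Davis–Gundy (BDG) inequality shows that the part of $X$ due to $g_2$ has realised $p$-th power variation $O_{\mathrm P}(\delta^{p-1})$. Since $|g(\delta)|\to\infty$, it satisfies (2.1) and can be absorbed in $A$.

We thus assume that $g$ is supported in $[0,1]$. Only the values of $\eta$ on $[-1,T]$ now matter. By stopping, we may assume that $\eta$ and its Hölder constant on $[0,T]$ are bounded.

**From now on, time is measured in units of $\delta$.** We replace $W_u$, $B_u$, $N_u$, $M_q(J)$ and $\mathcal G_u$ by $\delta^{-1/2}W_{\delta u}$, $\delta^{-1/2}B_{\delta u}$, $\delta^{-1/2}N_{\delta u}$, $\delta^{-1}M_q(\delta J)$ and $\mathcal G_{\delta u}$. This gives a model of the same kind with kernel $h_\delta(x)=\delta^{1/2}h(\delta x)$, for which (A.1) holds with the same constant. The symbols $v$, $\eta$ and $\mu_q$ keep their original meaning, and $\overline M_q(t)$ denotes the mass of $[0,t]$ under the original measure $M_q$.

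Let $n=\lfloor T/\delta\rfloor$, $I_i=(i-1,i]$ and $\rho=e^{v(\delta)/2}$, so that $1\le\rho\le C\delta^{-\bar\kappa^2/2}$. Define
$$V_i=\rho^{2-2p}\int f_\delta(i-u)\,dN_u,\qquad c_\delta=\rho^{p^2}\mathrm E|V_0|^p,\qquad \xi_i=|V_i|^p-c_\delta\rho^{-p^2}M_p(I_i).$$
For each $\delta$, the sequence $(\xi_i)$ is stationary and centred.

Let $\mathcal D$ be the partition of $(0,\infty)$ into the intervals
$$(2^{-m-1},2^{-m}],\qquad(1+2^{-m-1},1+2^{-m}],\qquad(2^{m+1},2^{m+2}],\qquad m\ge0.$$
For $J\in\mathcal D$, set $b_J=|J|^{\beta_0}$ if $J\subset(0,2]$, and $b_J=|J|^{-\beta}$ otherwise. Then $\sum_Jb_J<\infty$ and $\sum_{\sup J>k}b_J\le Ck^{-\beta}$ for $k\ge1$.

For an interval $J'\subset i-J$ and a predictable $\phi$ with $|\phi|\le1$, the BDG inequality, (A.3), (A.1) and (B.1) give
$$\Big\|\int_{J'}f_\delta(i-u)\phi_u\,dN_u\Big\|_{2p}\le C\sup_J|f_\delta|\;|J'|^{1/2}e^{(p-1)v(\delta|J'|)}\le C\rho^{2p-2}b_J. \tag{B.2}$$
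When $p=1$, the identity $\mathrm EM_2(J')=|J'|$ replaces (A.3). In particular, $\|V_i\|_{2p}\le C$.

### B.2 Factoring out the remote past

**Lemma B.1.** *Fix $q,a>0$ and $r'\ge1$. For $1\le k\le n$, $s=j-2k$ and $0<x\le k$,*
$$\Big\|\sup_{|u-j|\le x}\big|\mathcal E_q(s,u)^a-\mathcal E_q(s,j)^a\big|\Big\|_{r'}\le C\,\frac xk\,\|\mathcal E_q(s,j)^a\|_{r'} .$$
*Moreover, $\mathrm E\inf_{|u-j|\le k}\mathcal E_q(s,u)^a\ge C^{-1}\mathrm E\,\mathcal E_q(s,j)^a$.*

*Proof.* Let $\mathrm P'$ have density proportional to $\mathcal E_q(s,j)^{ar'}$. Let $|u-j|\le k$, so that $y=u-s\in[k,3k]$. By the Cameron–Martin theorem, $\partial_u\log\mathcal E_q(s,u)$ is Gaussian under $\mathrm P'$, with variance $q^2\int_y^\infty (h_\delta')^2$ and mean
$$\tfrac12q^2h_\delta(y)^2+q^2ar'\int_0^\infty h_\delta'(y+z)h_\delta(2k+z)\,dz.$$
The variance is $O(k^{-2})$ and the mean is $O(k^{-1})$. To see this, return to the original time scale and recall that $k\delta\le T$. Use $|h(z)|\le Cz^{-1/2}$ and $|h'(z)|\le Cz^{-3/2}$ on bounded intervals, and square integrability at infinity.

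By Jensen's inequality, the variable
$$\Xi=\frac kx\int_{j-x}^{j+x}|\partial_u\log\mathcal E_q(s,u)|\,du$$
therefore has bounded exponential moments of every order under $\mathrm P'$. For $|u-j|\le x$, the ratio $\mathcal E_q(s,u)^a/\mathcal E_q(s,j)^a$ differs from $1$ by at most $(x/k)a\Xi e^{a\Xi}$. This proves the first claim. The ratio is also at least $e^{-a\Xi}$, which gives the second claim on taking $r'=1$ and $x=k$. ∎

For integers $j$ and $0\le l<k\le n$, put $s=j-2k$ and
$$w_j^k=\mathcal E_{2p}(s,j)^{1/2},\qquad d_k=\int_1^{2k}h_\delta^2,\qquad U^k_{j,l}=\int_{j-k}^{j+l}f_\delta(j+l-u)\,dN_u^s,$$
$$F^k_{j,l}=e^{-p(p-1)d_k}|U^k_{j,l}|^p,\qquad G^k_{j,l}=e^{-p^2d_k/2}M_p^s(I_{j+l}).$$
The weight $w_j^k$ is $\mathcal G_s$-measurable and has $\|w_j^k\|_2=1$. The variables $F^k_{j,l}$ and $G^k_{j,l}$ are independent of $\mathcal G_s$.

**Lemma B.2.** *For $0\le l<k\le n$,*
$$\big\||V_{j+l}|^p-w_j^kF^k_{j,l}\big\|_2+\big\|\rho^{-p^2}M_p(I_{j+l})-w_j^kG^k_{j,l}\big\|_2\le C_lk^{-\beta}.$$

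*Proof.* Put $i=j+l$. Since $d_k=v(\delta)-v(2k\delta)$, direct computation gives
$$w_j^kF^k_{j,l}=\big|\rho^{2-2p}\mathcal E_2(s,j)^{1/2}U^k_{j,l}\big|^p,\qquad w_j^ke^{-p^2d_k/2}=\rho^{-p^2}\mathcal E_p(s,j). \tag{B.3}$$
By (B.2), the range $u\le j-k$ contributes $O(k^{-\beta})$ to $V_i$ in $L^{2p}$. The rest of $V_i-\rho^{2-2p}\mathcal E_2(s,j)^{1/2}U^k_{j,l}$ is
$$\rho^{2-2p}\int_{j-k}^if_\delta(i-u)\big(\mathcal E_2(s,u)^{1/2}-\mathcal E_2(s,j)^{1/2}\big)\,dN^s_u .$$

Split this integral over the intervals $J'=(i-J)\cap(j-k,i]$, $J\in\mathcal D$. On $J'$ we have $|u-j|\le x_J:=k\wedge(l+\sup J)$. Apply the BDG inequality, the independence of $M_2^s$ and $\mathcal G_s$, Lemma B.1, and (A.3) with $b=3k$. The piece over $J'$ then has $L^{2p}$-norm at most
$$C\rho^{2-2p}\sup_J|f_\delta|\cdot\frac{x_J}k\,e^{(p-1)v(2k\delta)}\cdot|J'|^{1/2}e^{(p-1)(v(\delta|J'|)-v(3k\delta))}\le Cb_J\frac{x_J}k .$$
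Since $\beta<1$, the sum over $J$ is at most $C_lk^{-\beta}$. The first estimate now follows from
$$\big\||x|^p-|y|^p\big\|_2\le p\|x-y\|_{2p}(\|x\|_{2p}+\|y\|_{2p})^{p-1}.$$

By (A.4) and (B.3), the second norm in the lemma is at most
$$\rho^{-p^2}\Big\|\sup_{u\in I_i}|\mathcal E_p(s,u)-\mathcal E_p(s,j)|\Big\|_2\,\|M_p^s(I_i)\|_2 .$$
Lemma B.1 and (A.3) bound this by $C_l/k$. ∎

**Lemma B.3.** *Fix $k$. The vector $(F^k_{0,l},G^k_{0,l})_{l<k}$ is bounded in $L^{2r}$. As $\delta\to0$, it converges in law to the vector obtained by replacing $f_\delta$ and $h_\delta$ with $f$ and $\kappa x^{-1/2}$. For given $p$, the limit law depends only on $(\nu,\kappa)$, and does so continuously. In case (a), the convergence holds jointly with the increments of $B$ and $W$, and the limiting restarted noise is $B$.*

*Proof.* The moment bound follows from (A.3) for the pairs $(2,pr)$ and $(p,2r)$, with summation over $\mathcal D$ as in (B.2).

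Realise all the rescaled models with the same Brownian motions. The restarted measures involve the kernel only on a bounded interval, so Lemma A.1 also defines them for $\kappa x^{-1/2}$. We have $h_\delta(x)\to\kappa x^{-1/2}$ locally uniformly on $(0,\infty)$. Hence $M_q^{s,\ell}(J)$ converges in $L^1$ for fixed $\ell$ and $q\in\{2,p\}$. Since (A.3) is uniform in $\delta$, so does $M_q^s(J)$.

These measures have Lebesgue mean. Approximation by step functions therefore shows that $\int\phi_\delta\,dM_2^s$ converges in $L^1$ whenever $\phi_\delta$ converges in $L^1((-k,k),du)$.

In case (b), it follows that the covariance matrix of the conditionally Gaussian vector $(U^k_{0,l})_l$ converges, which proves convergence in law. In case (a), $\int_0^{3k}h_\delta^2\to0$, so Itô's isometry gives $U^k_{0,l}\to\int_{-k}^lf(l-u)\,dB_u$ in $L^2$. The argument for (b), applied to a convergent sequence of parameters $(\nu,\kappa)$, proves continuity. ∎

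### B.3 Martingale approximation and the limiting constants

**Lemma B.4.** *The limits $c_p=\lim_{\delta\to0}c_\delta$ and $c_{2p}=\lim_{\delta\to0}\mathrm E|V_0|^{2p}$ exist and lie in $(0,\infty)$. Moreover,*
$$\|\mathrm E[\xi_i\mid\mathcal G_{i-m}]\|_2\le C(m+1)^{-\beta},\qquad 0\le m\le n. \tag{B.4}$$

*Proof.* Put $c_\delta^k=e^{p^2d_k/2}\mathrm EF^k_{0,0}$. Lemma B.2 and (B.3) give
$$\big\|\mathrm E[|V_0|^p\mid\mathcal G_{-2k}]-c_\delta^k\rho^{-p^2}\mathcal E_p(-2k,0)\big\|_2\le Ck^{-\beta}. \tag{B.5}$$
Let $k\le k'\le2k\wedge n$. Condition (B.5) on $\mathcal G_{-2k'}$ and compare with (B.5) for $k'$. Since $\|\rho^{-p^2}\mathcal E_p(-2k',0)\|_2=e^{-p^2d_{k'}/2}$, we obtain
$$|c_\delta^k-c_\delta^{k'}|\le Ck^{-\beta}e^{p^2d_{k'}/2}.$$
Taking expectations in (B.5) with $k=n$ gives
$$|c_\delta^n-c_\delta|\le Cn^{-\beta}\rho^{p^2}\le Cn^{-\beta}e^{p^2d_n/2}.$$
Now sum along $k,2k,4k,\dots,n$. By (A.1) and $p^2\bar\kappa^2/2<\frac12<\beta$, the terms are dominated by a geometric series, and
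$$|c_\delta^k-c_\delta|\le Ck^{-\beta}e^{p^2d_k/2}\le Ck^{1/2-\beta}. \tag{B.6}$$

Each $c_\delta^k$ converges by Lemma B.3, so $c_\delta$ converges. Lemmas B.2 and B.3 show likewise that $\mathrm E|V_0|^{2p}$ converges. Put
$$\zeta^k_{j,l}=F^k_{j,l}-c_\delta G^k_{j,l}.$$
Then Lemma B.2 and (B.6) give
$$\|\xi_{j+l}-w_j^k\zeta^k_{j,l}\|_2\le C_lk^{-\beta},\qquad |\mathrm E\zeta^k_{j,0}|=e^{-p^2d_k/2}|c_\delta^k-c_\delta|\le Ck^{-\beta}. \tag{B.7}$$
Together with $\|\xi_i\|_2\le C$, this proves (B.4).

It remains to prove positivity. Let $q\in\{p,2p\}$. If $\kappa=0$, then $d_k\to0$ and Lemma B.3 gives $c_q=m_q(\int f^2)^{q/2}$.

If $\kappa>0$, we are in case (b). For small $\delta$ we have $f_\delta\ge1$ on $(0,1]$. Conditional Gaussianity and (A.4), with $s=-2$, give
$$\mathrm E|\rho^{2p-2}V_0|^q\ge m_q\,\mathrm E\Big[\inf_{u\in I_0}\mathcal E_2(s,u)^{q/2}\Big]\,\mathrm E\big[M_2^s(I_0)^{q/2}\big]\ge C^{-1}\rho^{q(q-2)}.$$
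The last step uses Lemma B.1 and the fact that $M_2^s(I_0)$ has mean one and is bounded in $L^r$. Thus $c_q>0$. ∎

Let $P_j=\mathrm E[\,\cdot\mid\mathcal G_j]-\mathrm E[\,\cdot\mid\mathcal G_{j-1}]$. For $1\le K\le k\le n$, define
$$\chi_j=\sum_{l=0}^{K-1}P_j\zeta^k_{j,l},\qquad D_j=w_j^k\chi_j .$$
The $D_j$ are stationary martingale differences. Both $\chi_j$ and $\mathrm E[\chi_j^2\mid\mathcal G_{j-1}]$ are functionals of the pair restarted at $j-2k$, so they are independent of $\mathcal G_{j-2k}$.

**Lemma B.5.** *For $m\le n$,*
$$\Big\|\max_{m'\le m}\Big|\sum_{i=1}^{m'}\xi_i\Big|\Big\|_2\le C\sqrt m. \tag{B.8}$$
*Furthermore, $\sum_{i=1}^m\xi_i=\sum_{j=1}^mD_j+\mathcal R_m+\mathcal R_m'$, where*
$$\Big\|\max_{m'\le m}|\mathcal R_{m'}|\Big\|_2\le\omega_{K,k}\sqrt m,\qquad \omega_{K,k}=CK^{1/2-\beta}+C_Kk^{-\beta},$$
*and $\mathcal R'_m$ is a sum of at most $2K^2$ terms $\pm w_j^kP_j\zeta^k_{j,l}$ with $-K<j\le m$ and $l<K$.*

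*Proof.* Let $\pi_l=\|P_0\xi_l\|_2$. Orthogonality and (B.4) give $\sum_{l\ge m}\pi_l^2\le C(m+1)^{-2\beta}$ for $m\le n$. The Cauchy–Schwarz inequality on dyadic blocks then gives
$$\sum_{K\le l<n}\pi_l\le C(K+1)^{1/2-\beta},\qquad K\ge0.$$
Write
$$\xi_i=\sum_{l=0}^{n-1}P_{i-l}\xi_i+\mathrm E[\xi_i\mid\mathcal G_{i-n}].$$
By Doob's inequality, the terms with a given $l$ contribute at most $2\pi_l\sqrt m$ to the maximal norm. The last term contributes at most $Cmn^{-\beta}\le C\sqrt m\,n^{1/2-\beta}$. This proves (B.8). It also shows that everything except the terms with $l<K$ contributes at most $CK^{1/2-\beta}\sqrt m$.

For $l<K$, replace $P_j\xi_{j+l}$ by $w_j^kP_j\zeta^k_{j,l}$. The errors are martingale differences in $j$, so by (B.7) they contribute at most $C_Kk^{-\beta}\sqrt m$. Changing the range $1-l\le j\le m-l$ to $1\le j\le m$ produces $\mathcal R_m'$. ∎

**Lemma B.6.** *There is $\Sigma\in(0,\infty)$ such that*
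$$\limsup_{\delta\to0}\big|\|\chi_0\|_2-\Sigma\big|\le\omega_{K,k}\quad\text{for all }K\le k.$$
*The constants $c_p$, $c_{2p}$ and $\Lambda_p:=\Sigma^2/c_p^2$ have the properties stated in Theorem 3.1.*

*Proof.* By (B.7), $|\mathrm E\xi_0\xi_l-\mathrm E\zeta^k_{0,0}\zeta^k_{0,l}|\le C_lk^{-\beta}$. Lemma B.3 therefore shows that $\mathrm E\xi_0\xi_l$ converges as $\delta\to0$. Hence
$$\Sigma_m=\lim_{\delta\to0}m^{-1/2}\Big\|\sum_{i=1}^m\xi_i\Big\|_2$$
exists and depends only on $m,p,\nu,\kappa$. As $\|D_0\|_2=\|\chi_0\|_2$, Lemma B.5 gives
$$\limsup_{\delta\to0}\big|\|\chi_0\|_2-\Sigma_m\big|\le\omega_{K,k}+C_{K,k}m^{-1/2}.$$
So $(\Sigma_m)$ is Cauchy, and its limit $\Sigma$ satisfies the stated bound.

If $\kappa=0$, the limiting covariances are those of $|\int f(i-u)\,dB_u|^p$ for a Brownian motion $B$. These integrals form a fractional Gaussian noise, so $\Sigma^2=(\int f^2)^p\lambda_p(\nu)$ and $\Lambda_p=\lambda_p(\nu)/m_p^2$.

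If $\kappa>0$, condition on $W$. Absolute powers of centred, jointly Gaussian variables are non-negatively correlated, because their Hermite expansions contain only even orders. Thus
$$\mathrm{Var}\sum_{i=1}^m\xi_i\ge\sum_{i=1}^m\mathrm E\,\mathrm{Var}(|V_i|^p\mid W)=m\Big(1-\frac{m_p^2}{m_{2p}}\Big)\mathrm E|V_0|^{2p},$$
and $\Sigma>0$.

To prove continuity, compute the constants with $g(x)=x^{\nu-1}\varphi(x)$ and $h(x)=\kappa x^{-1/2}\varphi(x)$, where $\varphi$ is a fixed smooth cut-off. In a neighbourhood of a given $(\nu,\kappa)$, the bounds (A.1) and (B.1) and the bounds used in Lemma B.1 hold with common exponents and constants. All subsequent estimates are then uniform too. So $c_p$, $c_{2p}$, $\Sigma_m$ and finally $\Sigma$ are locally uniform limits of functions that are continuous by Lemma B.3. ∎

**Remark B.7.** For $p=2$, put
$$I(a,b)=\iint\frac{a(x)b(y)}{|x-y|^{4\kappa^2}}\,dx\,dy,\qquad \psi=f^2-\Big(\int f^2\Big)1_{(0,1]},$$
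and let a subscript $l$ denote the shift $x\mapsto x+l$. Then
$$\Theta_2=\frac{\Sigma^2}{c_4}=\lim_{m\to\infty}\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\frac{2I(ff_l,ff_l)+I(\psi,\psi_l)}{3I(f^2,f^2)} .$$
Indeed, in the limit model of Lemma B.3, the second moment density of $e^{-2d_k}M_2^s$ is
$$(2k)^{-4\kappa^2}\exp\Big(8\kappa^2\operatorname{arsinh}\sqrt{(2k+u\wedge u')/|u-u'|}\Big).$$
On $(-k,k)^2$ it is at most $C|u-u'|^{-4\kappa^2}$, and it tends to $(4/|u-u'|)^{4\kappa^2}$ as $k\to\infty$. The formula follows from the Gaussian fourth moment identity and dominated convergence, which applies because $\kappa^2<\nu-\frac12$.

### B.4 Limit theorems for the stationary array

We use the following special case of Theorem IX.7.28 of Jacod and Shiryaev (2003), stated in the original time scale.

> Let $L$ be a continuous square-integrable martingale such that every bounded martingale orthogonal to $L$ is constant in time. Let $x_j$ be square-integrable martingale differences on the grid $j\delta$, and let $\mathrm E_{j-1}$ denote conditioning at time $(j-1)\delta$. Suppose that the conditional Lindeberg condition holds and that, for each $t$,
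> $$\sum_{j\le t/\delta}\mathrm E_{j-1}x_j^2\xrightarrow{\mathrm P}Q_t,\qquad\sum_{j\le t/\delta}\mathrm E_{j-1}\big[x_j(L_{j\delta}-L_{(j-1)\delta})\big]\xrightarrow{\mathrm P}0,$$
> where $Q$ is continuous. Then $\sum_{j\le t/\delta}x_j$ converges stably to $W'_{Q_t}$ in $D([0,T])$.

**Lemma B.8.** *We have*
$$\delta^{1/2}\sum_{i\le t/\delta}\xi_i\xrightarrow{\mathrm{st}}\Sigma\,W'_{\overline M_{2p}(t)}\quad\text{in }D([0,T]),\qquad \delta\sum_{i\le t/\delta}|V_i|^{2p}\xrightarrow{\mathrm P}c_{2p}\overline M_{2p}(t).$$

*Proof. Step 1: a law of large numbers.* Put $\rho_*=\rho^{4p^2(r-1)}$. Admissibility of $(2p,r)$ gives
$$\delta^{1-1/r}\rho_*\to0. \tag{B.9}$$
Suppose that $\Psi_j$ is $\mathcal G_j$-measurable and $\|\Psi_j\|_r\le C\rho_*$. Then (A.2) and (B.9) imply, for fixed $m$,
$$\delta\sum_{j\le t/\delta}\big(\Psi_j-\mathrm E[\Psi_j\mid\mathcal G_{j-m}]\big)\to0\quad\text{in }L^r. \tag{B.10}$$

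Fix $k$. Let $(y_j)$ be stationary and bounded in $L^r$, with $y_j$ measurable for $\mathcal G_j$ and independent of $\mathcal G_{j-2k}$. Apply (B.10) to
$$\Psi_j=(w_j^k)^2y_j-(\mathrm Ey_0)M_{2p}(I_j).$$
For $k'\ge k$,
$$\mathrm E[\Psi_j\mid\mathcal G_{j-2k'}]=(\mathrm Ey_0)\int_{I_j}\big(\mathcal E_{2p}(j-2k',j)-\mathcal E_{2p}(j-2k',u)\big)du,$$
which has $L^1$-norm at most $C/k'$ by Lemma B.1. Letting $\delta\to0$ and then $k'\to\infty$ gives
$$\delta\sum_{j\le t/\delta}(w_j^k)^2y_j-(\mathrm Ey_0)\overline M_{2p}(t)\xrightarrow{\mathrm P}0. \tag{B.11}$$
Take $y_j=(F^k_{j,0})^2$, use Lemma B.2, and let $k\to\infty$. This proves the second assertion.

*Step 2: conditional variance and the Lindeberg condition.* It suffices to argue along a subsequence on which $\|\chi_0\|_2$ converges, to $\Sigma_{K,k}$ say, for every $K\le k$. Fix $K$ and $k$, and take $x_j=\delta^{1/2}D_j$.

By (B.11) with $y_j=\mathrm E[\chi_j^2\mid\mathcal G_{j-1}]$, the sum of conditional variances converges to $\Sigma_{K,k}^2\overline M_{2p}(t)$. By independence and Lemma B.3, $\|w_j^kP_j\zeta^k_{j,l}\|_{2r}^2\le C\rho_*$. Thus (B.9) gives
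$$\sum_{-K<j\le n}\mathrm E\big|\delta^{1/2}w_j^kP_j\zeta^k_{j,l}\big|^{2r}\to0.$$
This implies the Lindeberg condition, and also $\delta^{1/2}\max_{m\le n}|\mathcal R'_m|\to0$ in probability.

*Step 3: asymptotic orthogonality.* Let $\Delta_j$ be the increment over $I_j$ of a component of the rescaled martingale $L$ from Lemma A.2. Then $\|\Delta_j\|_{2r}^2\le C\rho^{4(r-1)}\le C\rho_*$. So (B.10) applies to $\Psi_j=\mathrm E[D_j\Delta_j\mid\mathcal G_{j-1}]$ with $m=2k$. By stationarity, it remains to show that
$$\mathrm E[D_0\Delta_0\mid\mathcal G_{-2k}]=w_0^k\sum_{l<K}\mathrm E[\zeta^k_{0,l}\Delta_0\mid\mathcal G_{-2k}]\to0\quad\text{in }L^1 .$$
There are three cases.

- In case (a), the conditional expectations on the right are constants. They tend to zero by Lemma B.3, because the limit of $\zeta^k_{0,l}$ is even in $(B,W)$ and $\Delta_0$ is odd.
- In case (b), for the component $W$, they are bounded constants, while $\mathrm Ew_0^k=e^{-p^2v(2k\delta)/2}\to0$.
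- In case (b), for the component $N$, they vanish. Given $W$ and $\mathcal G_{-2k}$, the restarted noise is symmetric, $\zeta^k_{0,l}$ is even in it, and $\Delta_0$ is odd.

The quoted theorem now gives
$$\delta^{1/2}\sum_{j\le t/\delta}D_j\xrightarrow{\mathrm{st}}\Sigma_{K,k}W'_{\overline M_{2p}(t)}.$$
Stability extends from $\mathcal G_T$ to $\mathcal F$ by conditioning the test variable on $\mathcal G_T$. Finally, let $k\to\infty$ and then $K\to\infty$, using Lemmas B.5 and B.6. ∎

### B.5 Completion of the proof

*Inserting the weights.* Put $\phi=|\eta|^p$, which is bounded and $\gamma$-Hölder on $[0,T]$, and let
$$S^\delta_t(\phi)=\delta^{1/2}\sum_{i\le t/\delta}\phi(i\delta)\xi_i.$$
Partition $(0,T]$ into $2^m$ equal cells, and let $\phi_m$ equal, on each cell, the value of $\phi$ at its left endpoint. On each cell of level $m+1$, the difference $\phi_{m+1}-\phi_m$ is constant and bounded by $C2^{-m\gamma}$. Applying (B.8) on each cell, followed by the Cauchy–Schwarz inequality, gives
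$$\mathrm E\sup_t|S^\delta_t(\phi_{m+1}-\phi_m)|\le C2^{-m(\gamma-1/2)}.$$
Hence $S^\delta(\phi_m)$ approximates $S^\delta(\phi)$ uniformly in $\delta$.

For fixed $m$, Lemma B.8 gives stable convergence of $S^\delta(\phi_m)$ to $\Sigma\int_0^\cdot\phi_m(s)\,dW'_{\overline M_{2p}(s)}$. These conditionally Gaussian integrals converge uniformly in probability as $m\to\infty$, by Doob's inequality given $\mathcal F$. Identifying the conditional law of their limit, we obtain
$$S^\delta_t(\phi)\xrightarrow{\mathrm{st}}\Sigma\,W'_{\mu_{2p}(t)}\quad\text{in }D([0,T]). \tag{B.12}$$

*Identifying the centring.* Uniformly in $t\le T$,
$$\Big|\delta\sum_{i\le t/\delta}\phi(i\delta)M_p(I_i)-\mu_p(t)\Big|\le C\delta^\gamma\overline M_p(T)+C\delta\max_{i\le n+1}M_p(I_i)=o_{\mathrm P}(\alpha_\delta). \tag{B.13}$$
Here $\alpha_\delta=\delta^{1/2}\rho^{p^2}$. The maximum is controlled by (B.9), because (A.3) gives $\|\rho^{-p^2}M_p(I_i)\|_{2r}^2\le C\rho_*$.

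*Freezing $\eta$ and removing $A$.* Write
$$V_i^Y:=\frac{\rho^{2-2p}(Y_{i\delta}-Y_{(i-1)\delta})}{\delta^{1/2}g(\delta)}=\eta_{i\delta}V_i+z_i+a_i,$$
where $a_i$ is the contribution of $A$. Split $z_i$ over the intervals $i-J$, $J\in\mathcal D$.

If $\sup J\le i$, put $u_0=i-\sup J$. The corresponding piece of $\rho^{2p-2}z_i$ is
$$\int_{i-J}f_\delta(i-u)(\eta_{\delta u}-\eta_{\delta u_0})\,dN_u+(\eta_{\delta u_0}-\eta_{i\delta})\int_{i-J}f_\delta(i-u)\,dN_u .$$
By (B.2), it contributes at most $Cb_J(\delta\sup J)^\gamma$ to $\|z_i\|_{2p}$. Each remaining piece contributes at most $Cb_J$. Since $\gamma<\beta$,
$$\|z_i\|_{2p}\le C(\delta^\gamma+i^{-\beta}).$$
As $\gamma,\beta>\frac12$, it follows that
$$\delta^{1/2}\sum_{i\le n}\mathrm E\big||\eta_{i\delta}V_i+z_i|^p-|\eta_{i\delta}V_i|^p\big|\le C(\delta^{\gamma-1/2}+\delta^{\beta-1/2})\to0.$$
By (2.1) and $\rho\ge1$, we have $(\delta\sum_i|a_i|^p)^{1/p}=o_{\mathrm P}(\delta^{1/2})$. Hölder's inequality therefore yields
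$$\delta^{1/2}\sum_{i\le n}\big||V_i^Y|^p-\phi(i\delta)|V_i|^p\big|\xrightarrow{\mathrm P}0. \tag{B.14}$$

*Conclusion.* Set
$$\tau_\delta=c_\delta^{-1}\,\delta^{1-p/2}\,|g(\delta)|^{-p}\,\rho^{2p-p^2}. \tag{B.15}$$
Then $\alpha_\delta^{-1}\tau_\delta[Y_\delta]^{(p)}_t=c_\delta^{-1}\delta^{1/2}\sum_{i\le t/\delta}|V_i^Y|^p$. By (B.13) and (B.14), the left side of (3.2) equals $c_\delta^{-1}S_t^\delta(\phi)+o_{\mathrm P}(1)$, uniformly in $t$. Now (B.12) proves (3.2), and hence (3.3) for $q=p$.

For $q=2p$, Lemma B.8 and the continuity of $\eta$ give
$$\delta\sum_{i\le t/\delta}|\eta_{i\delta}V_i|^{2p}\xrightarrow{\mathrm P}c_{2p}\mu_{2p}(t).$$
Moreover, $\delta\sum_i\mathrm E|z_i|^{2p}\to0$ and $\delta\sum_i|a_i|^{2p}\le\delta(\sum_i|a_i|^p)^2=o_{\mathrm P}(\delta^{p-1})$. Minkowski's inequality completes the proof of (3.3). ∎

## Appendix C. Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* Let $\Pi_\delta$ be the probability measure with density proportional to $f_\delta^2$, and put $S=\int\sigma^2_{-\delta x}\,\Pi_\delta(dx)$. By (B.15) and conditional Gaussianity,
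$$\delta/\tau_\delta=\mathrm E|X_\delta-X_0|^p=m_pR(\delta)^{p/2}\,\mathrm ES^{p/2}.$$
Since $\sigma^{p+}_T=(\mathrm E\sigma_0^p)\mu_p(T)$, Theorem 3.1 gives
$$\frac{\delta}{R(\delta)^{p/2}}[Y_\delta]^{(p)}_T-m_p\sigma^{p+}_T=m_p\big(\mathrm ES^{p/2}-\mathrm E\sigma_0^p\big)\mu_p(T)+O_{\mathrm P}(\delta^{1/2}).$$
It suffices to show that $|\mathrm ES^{p/2}-\mathrm E\sigma_0^p|\ge C^{-1}\int_0^\delta h^2$.

Let $p>2$. For given $x$ and $y$, write $\sigma_{-\delta x}=e^{Z_++Z_-}$ and $\sigma_{-\delta y}=e^{Z_+-Z_-}$. By stationarity, the Gaussian variables $Z_+$ and $Z_-$ are independent. We have $\mathrm Ee^{pZ_+}\ge e^{-pv(0)}$, and $Z_-$ is centred with
$$\frac14\int_0^{\delta|x-y|}h^2\le\mathrm EZ_-^2\le v(0).$$
Apply Jensen's inequality to $S=\iint\frac12(\sigma^2_{-\delta x}+\sigma^2_{-\delta y})\,\Pi_\delta(dx)\Pi_\delta(dy)$. This gives
$$\mathrm E\sigma_0^p-\mathrm ES^{p/2}\ge\iint\mathrm Ee^{pZ_+}\;\mathrm E\big[\cosh(pZ_-)-\cosh(2Z_-)^{p/2}\big]\,\Pi_\delta(dx)\Pi_\delta(dy).$$

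The function $\cosh(pz)-\cosh(2z)^{p/2}$ is non-negative and is asymptotic to $\frac12p(p-2)z^2$ at zero. The integrand is therefore at least $C^{-1}\mathrm EZ_-^2$. Since $f_\delta\to f$ in $L^2$, the set $\{|x-y|\ge1\}$ has $\Pi_\delta\otimes\Pi_\delta$-measure bounded away from zero. This proves the bound. For $p<2$, the same argument applies with concavity in place of convexity and the signs reversed. ∎

*Proof of Proposition 3.6.* The parameters in Section B.1 can still be chosen so that $(2,pr)$ and $(p,2r)$ are admissible, $\beta_0>0$ and $\beta>\frac12$. Hence Lemmas B.1–B.5 remain valid.

Choose $a\in(1,2)$ with $p^2\kappa^2a>1$. For fixed $K$ and $k$,
$$\|D_j\|_a\le C\|w_j^k\|_a=Ce^{-p^2(1-a/2)v(2k\delta)}.$$
By (A.2),
$$\delta^{1/2}\Big\|\sum_{j\le t/\delta}D_j\Big\|_a\le\delta^{(1-a/2)(p^2\kappa^2-1/a)+o(1)}\to0 .$$
Lemma B.5 now gives $\delta^{1/2}\sum_{i\le t/\delta}\xi_i\to0$ in probability for each $t$. The incomplete last cell is negligible, because $\|\rho^{-p^2}M_p(I_i)\|_2\le C$.

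Thus the left side of (3.2), with $\tau_\delta$ from (B.15), tends to zero for each $t$. Since $\alpha_\delta\to0$, the identity in the proof of Theorem 3.2 finishes the argument. ∎
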